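\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\|#2]}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\T}{^{\rm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{center}
{\LARGE Global optimization of principal component analysis for Gaussian process posteriors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
This paper studies when principal component analysis for Gaussian process posteriors (GP-PCA) can be solved globally. GP-PCA fits an $L$-dimensional flat subspace to the posteriors of $I$ tasks in Kullback--Leibler divergence, which is a nonconvex problem. We show that its difficulty is governed by the total signal-to-noise ratio $s$ of a single task. For every kernel, a subspace within a factor $1+\eps$ of the global optimum can be found in time linear in $I$, with a multiplier $2^{\poly(L,s,1/\eps)}$. The subspace uses a number of inducing points that is independent of $I$ and of the kernel. On unseen tasks, it remains within a factor $1+\eps$ of the best subspace, up to a term $O(\log I/I)$. Conversely, when $s$ is unrestricted, GP-PCA of any fixed rank $L\ge8$ is NP-hard to approximate within a polynomial factor, even for the RBF kernel on the line. Time exponential in a power of $s$ is then necessary under the exponential time hypothesis. All results hold for both the e-flat and the m-flat version of GP-PCA.

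\section{Introduction}

Meta-learning uses related tasks to improve prediction on a task with few observations. For Gaussian process (GP) regression, \citet{IA} proposed to treat the posteriors of the tasks as data points, to fit a low-dimensional flat subspace to them in Kullback--Leibler (KL) divergence, and to project the posterior of a new task onto it. When the prior is shared, they reduced this method, GP-PCA, to exponential family PCA for the function values at the pooled inputs.

That reduction leaves open whether the subspace can be found. The objective is nonconvex, and the number of pooled inputs grows with the number $I$ of tasks. Their exact algorithm is a gradient method whose cost grows as $I^4$. Their sparse algorithm is linear in $I$, but has no error bound. Neither is known to approach the optimum, on training tasks or on test tasks.

We give an algorithm that does so in the few-shot regime for which GP-PCA was designed. It runs in time linear in $I$ and is within a factor $1+\eps$ of the global optimum. It needs no eigengap, no generative model for the tasks, and no decay of the spectrum of the kernel. The error is relative, so the guarantee stays meaningful when the posteriors lie very close to a subspace. We also prove that the restriction to few-shot tasks cannot be dropped: without it, even a polynomial approximation factor is NP-hard to achieve.

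Both results come from the variation of the Fisher metric between tasks. When each task carries a bounded signal, the metrics are comparable. A Euclidean PCA then locates the optimal weight vector of every task up to a bounded number of choices, and it suffices to enumerate the choices for a few sampled tasks. When the signal is unbounded, the metrics can differ enough to hide chosen entries of a matrix, and GP-PCA contains matrix completion.

Section~2 defines the problem and states the results. Section~3 gives an approximation scheme for general well-conditioned losses, and Section~4 applies it to GP-PCA. Section~5 proves inapproximability, and Section~6 concludes. The lemmas are proved in the appendix.

\section{Conventional algorithms for GP-PCA and our approach}

\subsection{GP posteriors and GP-PCA}

Let the prior $p_0$ be a GP with mean function $\mu_0$ and kernel $k$, and let the noise variance be $\beta^{-1}$. Task $i$ has at most $n$ inputs $X_i$, outputs $y_i$ and posterior $p_i$. Its \emph{signal} is
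\[
\beta\left(\tr k(X_i,X_i)+|y_i-\mu_0(X_i)|^2\right).
\]
Throughout, $s\ge1$ is an upper bound on the signal of every task. If $\beta$, the prior variance and the outputs are bounded, then $s=O(n)$.

\begin{definition}
Let $X_*$ be a finite set containing all inputs, and consider the Gaussian distributions of $f(X_*)$ with the same support as the prior. An e-flat subspace is affine in the natural parameters, and an m-flat subspace is affine in the first and second moments. Put
\[
\ell_i(\cM)=\begin{cases}
\inf_{q\in\cM}\KL{p_i}{q},& \cM\text{ e-flat (GP-ePCA)},\\
\inf_{q\in\cM}\KL{q}{p_i},& \cM\text{ m-flat (GP-mPCA)}.
\end{cases}
\]
The objective is $E(\cM)=\sum_{i=1}^I\ell_i(\cM)$, and $E^*$ is its infimum over subspaces of dimension at most $L$. A subspace is \emph{carried by} a finite set $Z$ if all its members have the sparse form $p_0(f\mid f(Z))\,q(f(Z))$.
\end{definition}

The value $E^*$ does not depend on $X_*$, as we verify in Section~4.1. In running times, arithmetic operations, square roots, logarithms and evaluations of $k$ and $\mu_0$ have unit cost. A symmetric eigendecomposition has cost polynomial in the size of the matrix. Every $\poly(\cdot)$ is a universal polynomial.

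\subsection{Conventional algorithms}

Exponential family PCA was introduced by \citet{Collins} and given its dual form by \citet{Akaho}; see \citet{Hino} for a survey. These works, like \citet{Udell} and \citet{IA}, use alternating or gradient updates. \citet{Liu} point out the absence of global guarantees for this approach and use a moment method with a different target. Optimal low-rank approximations are known for a single linear Gaussian inverse problem \citep{Spantini}, but they do not fit a subspace to different posteriors.

Sparse GP-PCA approximates each posterior by the method of \citet{Titsias}. The number of inducing points needed for such an approximation depends on the spectrum of the kernel \citep{Burt}.

\subsection{Our approach}

We keep the posteriors exact and make only the subspace sparse. The following theorems hold for both GP-ePCA and GP-mPCA.

\begin{theorem}[Training tasks]\label{thm:main}
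Let $L\ge1$ and $\eps,\delta\in(0,1)$. For every kernel, a randomized algorithm returns a subspace $\hat\cM$ of dimension at most $L$ such that
\[
E(\hat\cM)\le(1+\eps)E^*
\]
with probability at least $1-\delta$. Its running time is
\[
I\cdot\poly(n)\cdot2^{\poly(L,s,1/\eps)}\cdot\log(2/\delta),
\]
and $\hat\cM$ is carried by the inputs of $\poly(L,s,1/\eps)$ tasks.
\end{theorem}

\begin{theorem}[Test tasks]\label{thm:test}
Suppose that the tasks are drawn independently from an arbitrary distribution on datasets with at most $n$ observations and signal at most $s$. Let $\cR(\cM)$ be the expected loss $\ell(\cM)$ of a new task. Run the algorithm with accuracy $\eps/7$. With probability at least $1-3\delta$,
\[
\cR(\hat\cM)\le(1+\eps)\inf_{\cM}\cR(\cM)+\poly(L,n,s,1/\eps)\,\frac{\log(2I/\delta)}{I}.
\]
The infimum is over all subspaces of dimension at most $L$ carried by finite sets of any size.
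\end{theorem}

\begin{theorem}[Inapproximability]\label{thm:hard}
Fix $L\ge8$, and let $k(x,x')=e^{-(x-x')^2/2}$ on $\R$, $\mu_0=0$ and $\beta=1$. There is $c>0$ such that, given the tasks and a number $t>0$, it is NP-hard to distinguish
\[
E^*\le t\qquad\text{from}\qquad E^*\ge(In)^c\,t.
\]
Under the exponential time hypothesis, this cannot be done in time $2^{s^c}(In)^{O(1)}$.
\end{theorem}

The last statement extends to randomized algorithms under the randomized form of the hypothesis.

\section{Dimensionality reduction for well-conditioned losses}

\subsection{Setting}

Let $\cH$ be a Euclidean space. For $i=1,\dots,I$, let $F_i:\cH\to[0,\infty)$ vanish at a known point $\theta_i$ and satisfy, for all $\theta,\theta'$,
\begin{equation}\label{eq:cond}
\tfrac12|\theta'-\theta|^2\le F_i(\theta')-F_i(\theta)-\langle\nabla F_i(\theta),\theta'-\theta\rangle\le\tfrac\kappa2|\theta'-\theta|^2 .
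\end{equation}
Write $F(\xi)=\sum_iF_i(\xi_i)$. Let $F^*$ be the minimum of $F$ over all $\xi_1,\dots,\xi_I$ in a common affine subspace of dimension at most $L$. The minimum is attained, because the constraint is closed and $F$ is coercive. Norms $\|\cdot\|$ without a subscript are Frobenius norms. From \eqref{eq:cond} we obtain the standard bounds
\begin{equation}\label{eq:basic}
\begin{gathered}
|\theta-\theta_i|^2\le2F_i(\theta)\le\kappa|\theta-\theta_i|^2,\qquad |\nabla F_i|^2\le2\kappa F_i,\\
\sqrt{F(\xi')}\le\sqrt{F(\xi)}+\sqrt{\kappa/2}\,\|\xi'-\xi\|.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:general}
Let $\eps\in(0,1)$. With probability at least $1/4$, the algorithm below finds points $\xi_i$ in an affine subspace of dimension at most $L$ with $F(\xi)\le(1+\eps)F^*$. It uses $I\cdot2^{\poly(L,\kappa,1/\eps)}$ vector operations and evaluations of the $F_i$ and their gradients.
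\end{theorem}

We use one published subroutine \citep{DV}. Given $I$ vectors, it samples $\poly(L)$ of them in rounds, with probabilities proportional to squared distances from the current span. With probability at least $3/4$, it returns a rank-$L$ approximation in that span whose squared Frobenius error is at most twice the optimum. It needs $I\poly(L)$ inner products and arithmetic operations.

\subsection{Algorithm}

Set
\[
\gamma=\frac{\eps}{50\sqrt\kappa(L+1)},\quad
\rho=\Big(\frac{67\kappa(L+2)}{\gamma}\Big)^2,\quad
m=\Big\lceil\frac{128\kappa^2\rho(L+1)}{\eps}\Big\rceil,\quad
\eta=\frac{\eps^2}{10^5\kappa}.
\]
For a row vector $w\in\R^{L+1}$ and $U=(u_0,\dots,u_L)\in\cH^{L+1}$, write $wU=\sum_aw_au_a$.

\begin{enumerate}
\item Draw a task $j$ uniformly, and move the origin of $\cH$ to $\theta_j$.
\item Apply the subroutine to the $\theta_i$. Write the singular value decomposition of its output as $\bar\theta_i=\sum_a\sigma_ac_{ia}v_a$, where the $v_a$ and the columns of $(c_{ia})$ are orthonormal and $\sigma_1\ge\sigma_2\ge\cdots$. Put $\Delta^2=\sum_i|\theta_i-\bar\theta_i|^2$. If $\Delta=0$, return the span of the $\theta_i$.
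\item With $c_i=(c_{ia})_a$, put
\[
\omega_i=|c_i|^2+\frac{|\theta_i-\bar\theta_i|^2}{\Delta^2}+\frac1I,\qquad
\pi_i=\frac{\omega_i}{\sum_l\omega_l},\qquad h=\Delta\sqrt{\frac{2\kappa}{I}}.
\]
Define $\bar w_i\in\R^L$ by $\bar w_{ia}=\sigma_ac_{ia}$ if $\sigma_a>8\sqrt\kappa\Delta$, and $\bar w_{ia}=0$ otherwise.
\item Draw $i_1,\dots,i_m$ independently from $\pi$.
\item Enumerate all $z_1,\dots,z_m\in\mathbb Z^L$ with entries of absolute value at most $32\kappa/\gamma$. For each choice, put $w^{(t)}=(h,\ \bar w_{i_t}+\gamma\Delta\sqrt{\omega_{i_t}}\,z_t)$ and minimize
\[
\hat G(U)=\frac1m\sum_{t=1}^m\frac{F_{i_t}(w^{(t)}U)}{\pi_{i_t}}+\frac{\gamma^2\Delta^2}{2}\|U\|^2
\]
to within a factor $1+\eta$. Record the candidate $hu_0+\operatorname{span}(u_1,\dots,u_L)$.
\item Minimize each $F_i$ on each candidate to within a factor $1+\eta$. Return the candidate with the smallest sum.
\end{enumerate}

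The grid in Step~5 has a different mesh for each task. This allows a relative error bound with a number of grid points that depends neither on $I$ nor on the ratio of the data to the residual $\Delta$.

\subsection{Proof of Theorem~\ref{thm:general}}

Fix an optimal configuration $\xi^*$. Call Steps~1--2 \emph{successful} if $F_j(\xi_j^*)\le2F^*/I$ and the subroutine meets its guarantee. This has probability at least $3/8$. If $\Delta=0$, the output has cost zero, so assume $\Delta>0$. We need two lemmas.

\begin{lemma}\label{lem:grid}
If Steps~1--2 are successful, there is a matrix $W$ with rows
\[
w_i=(h,\ \bar w_i+\gamma\Delta\sqrt{\omega_i}\,z_i),\qquad z_i\in\mathbb Z^L,\quad |z_i|_\infty\le32\kappa/\gamma,
\]
with the following properties. Let
$G(U)=\sum_iF_i(w_iU)+\frac12\gamma^2\Delta^2\|U\|^2$ and $M=W\T W+\gamma^2\Delta^2\vI$. Then
\[
\min G\le(1+\eps/3)F^*,\qquad \tau_i:=w_iM^{-1}w_i\T\le\rho\,\pi_i\quad\text{for all }i.
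\]
\end{lemma}

\begin{lemma}\label{lem:sample}
For this $W$, form $\hat G$ with $w^{(t)}=w_{i_t}$. With probability at least $3/4$ over Step~4, every $U$ with $\hat G(U)\le(1+\eta)\min\hat G$ satisfies $\sum_iF_i(w_iU)\le(1+3\eps/4)F^*$.
\end{lemma}

One choice in Step~5 reproduces the sampled rows of $W$. Hence, with probability at least $9/32$, the returned cost is at most $(1+\eta)(1+3\eps/4)F^*\le(1+\eps)F^*$.

Each minimization in Steps~5--6 has condition number at most $\kappa$ relative to the quadratic problem obtained by replacing $F_i$ with $\frac12|\cdot-\theta_i|^2$. The solution of that quadratic problem is within a factor $\kappa$ of the minimum. Starting from it, gradient descent preconditioned by the quadratic form reaches the factor $1+\eta$ in $O(\kappa\log(\kappa/\eta))$ steps. There are at most $(64\kappa/\gamma+1)^{mL}$ candidates, which gives the running time. \qed

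\section{Approximation scheme for GP-PCA}

\subsection{Matrix form of GP-PCA}

Write $f(x)=\mu_0(x)+\langle\phi(x),z\rangle$ for $x\in X_*$, where $z$ is standard normal under the prior. Following the embedding of \citet{CO}, associate with $q=\mathcal N(\mu,P^{-1})$ the matrices
\[
C(q)=\begin{pmatrix}P^{-1}+\mu\mu\T&\mu\\ \mu\T&1\end{pmatrix},\qquad
Q(q)=C(q)^{-1}=\begin{pmatrix}P&-P\mu\\-\mu\T P&1+\mu\T P\mu\end{pmatrix}.
\]
Let $\varphi(\lambda)=\lambda-1-\log\lambda$, with $\varphi=\infty$ for $\lambda\le0$. For symmetric $A$ and positive definite $T$, define
\[
B(A,T)=\tfrac12\tr\varphi(T^{-1/2}AT^{-1/2}).
\]
Direct calculation gives $\KL{p}{q}=B(C(p),C(q))=B(Q(q),Q(p))$.

Let $\cH$ be the space of symmetric matrices whose bottom-right entry, the \emph{corner}, is zero. Let $J$ have corner $1$ and all other entries zero. Define losses on $\cH$ by
\begin{equation}\label{eq:F}
\begin{aligned}
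&\text{GP-ePCA:}&T_i&=Q(p_i),&F_i(\theta)&=\min_{c\in\R}B(\vI+\theta+cJ,T_i),\\
&\text{GP-mPCA:}&T_i&=C(p_i),&F_i(\theta)&=B(\vI+\theta,T_i).
\end{aligned}
\end{equation}
In the first line, $\theta$ is an affine coordinate for the natural parameters of a Gaussian $q$. The expression being minimized equals $\KL{p_i}{q}+\frac12\varphi(t)$, where $t$ is the Schur complement at the corner, so its minimum is $\KL{p_i}{q}$. In the second line, $\theta$ is an affine coordinate for the moments, and $F_i(\theta)=\KL{q}{p_i}$. Both problems therefore ask for an affine subspace of $\cH$, and the prior is $\theta=0$.

\begin{lemma}\label{lem:B}
Let $A,T,T'$ be positive definite, and put $x=B(A,T')$ and $y=B(T',T)$.
\begin{enumerate}
\item[(a)] $\|T'^{-1/2}AT'^{-1/2}-\vI\|\le4x+2\sqrt x\le1+5x$.
\item[(b)] $1+B(A,T)\le13(1+x)(1+y)$. If $x,y\le1$, then $B(A,T)\le10(x+y)$.
\item[(c)] If $T$ is block diagonal, deleting the off-diagonal blocks of $A$ does not increase $B(A,T)$.
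\item[(d)] Every task satisfies $B(T_i,\vI)\le s/2$, $B(\vI,T_i)\le s/2$ and $\vI/(4s)\preceq T_i\preceq4s\vI$.
\end{enumerate}
\end{lemma}

Applying (b) twice, through $T_j$ and then through $\vI$, shows that for any two tasks
\begin{equation}\label{eq:R}
B(A,T_j)\le s\quad\Longrightarrow\quad B(A,T_i)\le R:=800s^3.
\end{equation}

For a set $S$ of tasks, let $\mathcal E_S$ be spanned by their features $\phi(x)$ and the corner coordinate. Let $\cH_S$ consist of the elements of $\cH$ that vanish on $\mathcal E_S^\perp$. A subspace of $\cH_S$ is carried by the inputs of $S$. For $i\in S$, the matrix $T_i$ is block diagonal for $\mathcal E_S\oplus\mathcal E_S^\perp$, and its second block is the identity.

Take $S$ to be all tasks. Deleting the off-diagonal blocks of a fitted matrix and resetting its second block to the identity is an affine map. By (c), it increases no loss. Hence $E^*$ does not depend on $X_*$. This is the reduction of \citet{IA}, whose proof checks stationarity, in the form needed for global optimal values.

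\subsection{Proof of Theorem~\ref{thm:main}}

The losses \eqref{eq:F} are neither smooth nor strongly convex on all of $\cH$, so we modify them. Put
\[
a=\frac{\eps}{400s^2R},\qquad\Lambda=\frac{16R}{a^2}.
\]
Let $\tilde\varphi$ be the $C^1$ function on $\R$ that equals $\varphi$ on $[a,6R]$ and has second derivative $\Lambda$ elsewhere. Define $\tilde B$ and $\tilde F_i$ with $\tilde\varphi$ in place of $\varphi$. The proof rests on three statements.

\begin{lemma}\label{lem:surrogate}
The modified losses have the following properties.
\begin{enumerate}
\item[(S1)] There are $\alpha\le1$ and $\kappa$, with $\alpha^{-1},\kappa\le\poly(s,1/\eps)$, such that every $\tilde F_i/\alpha$ satisfies \eqref{eq:cond}. It vanishes at the matrix $\theta_i$ obtained by deleting the corner of $T_i-\vI$. Moreover, $\tilde F_i(0)\le s/2$.
\item[(S2)] The optimal value of the modified problem is at most $(1+\eps)E^*$.
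\item[(S3)] Suppose that an affine subspace $V$ contains a point at which $\tilde F_j\le s$ for some task $j$. Then $\inf_VF_i\le\min_V\tilde F_i$ for every task $i$ with signal at most $s$.
\end{enumerate}
\end{lemma}

By (S1), Theorem~\ref{thm:general} applies. Run its algorithm $O(\log(2/\delta))$ times, add the candidate $\{0\}$, and keep the candidate $V$ with the smallest computed modified cost. This cost is always at most $Is/2$, so (S3) applies to $V$. By (S2), with probability at least $1-\delta$,
\begin{equation}\label{eq:chain}
E(\hat\cM)\le\sum_i\min_V\tilde F_i\le(1+\eps)^2E^*,
\end{equation}
where $\hat\cM$ consists of the Gaussians with parameter in $V$. Replacing $\eps$ by $\eps/3$ throughout gives the stated factor.

It remains to bound the size of the matrices. Let $S=\{j,i_1,\dots,i_m\}$ be the tasks drawn in one run. The gradient of $\tilde B(\cdot,T_i)$ is
\[
\tfrac12T_i^{-1/2}\,\tilde\varphi'(T_i^{-1/2}AT_i^{-1/2})\,T_i^{-1/2}.
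\]
Since $\tilde\varphi'(1)=0$, it vanishes on $\mathcal E_S^\perp$ whenever $i\in S$ and $A-\vI$ vanishes there. All iterates in Step~5 therefore stay in $\cH_S$, and so does the candidate. If the run stops with $\Delta=0$, its output is the affine span of at most $L+1$ tasks, and we take these as $S$. This proves the claim on inducing points.

Projecting task $i$ involves only $\mathcal E_{S\cup\{i\}}$, whose dimension is at most $(m+2)n+1$. An inner product $\langle\theta_i,\theta_l\rangle$ involves only two tasks. Orthonormal coordinates on these spaces are obtained from the corresponding kernel matrices. In GP-ePCA, the corners $c$ are kept as additional variables of the gradient descent, which has the same bound on its condition number. Every operation thus costs $\poly(m,n)$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

Put $\eps'=\eps/7$. In this proof, ``bounded'' means at most $\poly(L,n,s,1/\eps)$. We use the multiplicative Chernoff bound in the following form. For $N$ independent copies of a variable in $[0,b]$, with probability at least $1-2e^{-t}$, each of the mean and the sample mean is at most $1+\eps'$ times the other, plus $O(bt/(\eps'N))$.

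Fix $\cM$ whose risk is within $1/I$ of the infimum. Comparing with the prior, we may assume $\cR(\cM)\le s/2$. Some possible task then has loss at most $s$ at a point of $\cM$, so by \eqref{eq:R} every task has loss at most $R$ on $\cM$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:comp}
E^*/I\le E(\cM)/I\le(1+\eps')\cR(\cM)+O\big(R\log(2/\delta)/(\eps I)\big).
\end{equation}

For a tuple $S$ of $m+1$ indices, let $\mathcal V_S$ be the set of affine subspaces of $\cH_S$ of dimension at most $L$ that meet the ball of radius $4s+\sqrt{s/\alpha}$. By Lemma~\ref{lem:B}, every task has $|\theta_i|\le4s$. The output $V$ contains a point at which some $\tilde F_j\le s/2$, so it belongs to some $\mathcal V_S$.

On $\mathcal V_S$, the loss $\min_V\tilde F$ of any task and the norm of its minimizer are bounded, by (S1). Describe a subspace by a point of the ball and an orthonormal basis. By \eqref{eq:basic}, the loss has a bounded Lipschitz constant in this description. Since $\dim\cH_S\le((m+1)n+1)^2$, there is a subset of $\mathcal V_S$ that approximates all losses within $1/I$, and whose log-cardinality is a bounded multiple of $\log(2I)$.

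Given the tasks in $S$, this subset is fixed and the other tasks are independent. Apply the Chernoff bound to them, with a union bound over the subset and over the $I^{m+1}$ tuples. If $I\ge2(m+1)$, then with probability at least $1-\delta$ the output satisfies
\[
\Ex\min_V\tilde F\le\frac{1+\eps'}{I}\sum_i\min_V\tilde F_i+\poly(L,n,s,1/\eps)\frac{\log(2I/\delta)}I,
\]
where the expectation is over a new task. The omission of at most $m+1$ tasks is absorbed in the last term. By (S3), the left side is at least $\cR(\hat\cM)$. By \eqref{eq:chain}, after the rescaling there, the sum is at most $(1+\eps')E^*$ with probability at least $1-\delta$. Now use \eqref{eq:comp} and $(1+\eps')^3\le1+\eps$. If $I<2(m+1)$, the claim follows from $\cR(\hat\cM)\le R$. \qed

\subsection{Related works}

The closest algorithms are those of \citet{RSW} and \citet{Ban}, from which we take the idea of guessing a small image of one optimal factor and solving for the other. They treat entrywise norms, possibly with structured weights such as a weight matrix of low rank. For $0<p<2$, the scheme of \citet{Ban} for the $\ell_p$ norm takes time $I^{\poly(L/\eps)}$. Theorem~\ref{thm:general} allows a different nonquadratic, nonseparable loss for each task and is linear in $I$. For clustering with well-conditioned Bregman divergences, a linear-time scheme is due to \citet{ABS}.

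Sampling by leverage and residual goes back to \citet{DMM}, and ridge leverage scores are used by \citet{AM}. The proof of Theorem~\ref{thm:test} is a sample compression argument \citep{LW}. Hardness of matrix completion and of weighted approximation is known \citep{Peeters,GG}. In those problems the weights are a separate input. In GP-PCA they are determined by the posteriors being approximated, and the reduction below must overcome this constraint.

\section{Inapproximability of GP-PCA}

\subsection{A completion problem}

We reduce from monotone not-all-equal 3-SAT, which is NP-complete \citep{Schaefer}. Given triples of variables, it asks for signs $u_v\in\{\pm1\}$ that are not constant on any triple.

Build a partial matrix with rows $\mathsf a,\mathsf b$, two rows $v,v'$ for each variable, and one row $\mathsf c$ for each triple $(v_1,v_2,v_3)$. Each line of the table describes a column by its specified entries, written as row\,:\,value. The vector on the right is used in the proof of Lemma~\ref{lem:completion}.
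\[
\begin{array}{llll}
&\text{column}&\text{specified entries}&\text{vector}\\\hline
\text{once}&1&\mathsf a:1,\ \mathsf b:0&(1,0)\\
&2&\mathsf a:0,\ \mathsf b:1&(0,1)\\\hline
\text{each variable}&3&\mathsf a:0,\ \mathsf b:1,\ v:1&(0,1)\\
&4&\mathsf a:1,\ \mathsf b:-1,\ v':0&(1,-1)\\
&5&\mathsf b:0,\ v:1,\ v':1&(u_v,0)\\
&6&\mathsf a:1,\ v:-1,\ v':-1&(1,-1-u_v)\\\hline
\text{each triple}&7&\mathsf b:0,\ v_1:1,\ \mathsf c:1&(u_{v_1},0)\\
&8&\mathsf a:0,\ v_2':1,\ \mathsf c:1&(0,u_{v_2})\\
&9&\mathsf c:1,\ v_3':-1&(u_{v_1},0)\text{ or }(0,u_{v_2})
\end{array}
\]

\begin{lemma}\label{lem:completion}
If the instance is satisfiable, the partial matrix has a completion of rank $2$ with entries in $[-3,3]$. Conversely, there is an absolute constant $c_0>0$ with the following property. Suppose that a matrix of rank at most $2$ has entries bounded by $\Gamma\ge1$ and matches the specified entries within $c_0\Gamma^{-4}$. Then the instance is satisfiable.
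\end{lemma}

\subsection{Hiding the unspecified entries}

In the rest of this section, constants may depend on $L$. Let $r=L-1$, and number the rows $1,\dots,p$, where we may assume $p\ge r$. For a column $j$ specified on the row set $S_j$, put
\[
b_j(t)=\prod_{i\in S_j}(t-i)^2.
\]
Append $r$ \emph{frame columns}, with no specified entries and with polynomials $b_j(t)=1,t,\dots,t^{r-1}$. Let $q$ be the total number of columns. Every $b_j$ has degree at most $L-2$. The number $b_j(i)$ is an integer in $[0,p^L]$, and it vanishes exactly at the specified entries.

Let $Y$ contain the specified values and zeros elsewhere. Put $g=100(pq)^2$ and $H=C(gp^L)^6$, where $C$ is a sufficiently large integer constant. Define a $2p\times2q$ matrix of positive integers by
\[
P_{(i,\sigma),(j,\sigma')}=H\,b_j(i)+4+\sigma\sigma'Y_{ij},\qquad\sigma,\sigma'\in\{\pm1\}.
\]
Call a positive matrix $\hat P$ of the same size \emph{feasible} if its rows lie in an affine subspace of dimension at most $L$. Its \emph{cost} is $\frac12\sum\varphi(\hat P/P)$, summed over the entries.

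The cost measures relative errors, so the large term $Hb_j(i)$ makes the unspecified entries almost free. That term also occupies all but two of the available dimensions.

\begin{lemma}\label{lem:gap}
If the instance is satisfiable, some feasible matrix has cost at most $18pq/H^2$. Otherwise, every feasible matrix has cost greater than $g^2/H^2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hard}}

First consider $2p$ \emph{ideal} centered Gaussians on $\R^{2q}$, one for each row of $P$. For GP-ePCA, the precision matrix is diagonal and equal to that row. For GP-mPCA, the covariance matrix is diagonal and equal to that row divided by $H^4$. By Lemma~\ref{lem:B}(c), replacing the fitted matrices by their diagonals increases no loss, and this map is affine. The optimal value for the ideal Gaussians is therefore the infimum of the cost in Lemma~\ref{lem:gap}.

Next we realize these Gaussians approximately as posteriors. Take the inputs $H,2H,\dots,2qH$. Their kernel matrix $\mathbf K$ satisfies $\|\mathbf K^{-1}-\vI\|\le H^{-3}$. Let all outputs be zero. For each entry $P$ of the matrix above, the corresponding task observes the corresponding input $P-1$ times for GP-ePCA, and $\lceil H^4/P\rceil-1$ times for GP-mPCA.

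The posterior precision is $\mathbf K^{-1}$ plus the diagonal matrix of these counts. Since $P\le H^2$, whitening it by the ideal precision gives a matrix within $1/H$ of $\vI$ in Frobenius norm. Both KL divergences between a posterior and its ideal Gaussian are thus at most $H^{-2}$.

Apply the second part of Lemma~\ref{lem:B}(b) to each task. In the satisfiable case,
\[
E^*\le10(18pq+2p)/H^2\le t:=200pq/H^2.
\]
If $E^*<g^2/(20H^2)$, the same inequality gives a feasible matrix of cost at most $10(g^2/20+2p)/H^2\le g^2/H^2$. Hence, in the unsatisfiable case,
\[
E^*\ge g^2/(20H^2)\ge2(pq)^3\,t.
\]
The numbers $I$ and $s=n$ are polynomial in $pq$. The reduction therefore takes polynomial time, and the gap is at least $(In)^c$ for some $c>0$.

Finally, compose it with a polynomial reduction from 3-SAT on $N$ variables. Then $s\le N^{O(1)}$. After decreasing $c$, a running time of $2^{s^c}(In)^{O(1)}$ would solve 3-SAT in time $2^{o(N)}$, contrary to the exponential time hypothesis. \qed

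\section{Conclusion}

For tasks with bounded signal, GP-PCA can be solved to any fixed relative accuracy in time linear in the number of tasks. The solution is sparse and generalizes to new tasks, for every kernel. At every fixed rank $L\ge8$, time exponential in a power of the signal is sufficient and, under the exponential time hypothesis, necessary.

The polynomials in Theorem~\ref{thm:main} have large degree, so the enumeration is not practical as it stands. The guarantees concern the KL objective of GP-PCA, and do not by themselves bound the prediction error. Approximability with unbounded signal remains open here for ranks $1$ to $7$.

\appendix
\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:grid}}

Let $V^*$ be an optimal affine subspace containing the $\xi_i^*$. Let $\Pi$ be the orthogonal projection onto its direction space $D$, and let $u$ be its point closest to the origin $\theta_j$. Note that $\sum_i\omega_i\le L+2$.

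\emph{The scale of the error.} The points $\bar\theta_i$ are feasible, so $F^*\le\kappa\Delta^2/2$. By \eqref{eq:basic},
\[
\sum_i|\xi_i^*-\theta_i|^2\le2F^*\le\kappa\Delta^2,\qquad |u|^2\le|\xi_j^*|^2\le4F^*/I\le h^2.
\]
The vectors $\xi_i^*-\xi_j^*$ have rank at most $L$ and approximate the $\theta_i$ with squared error at most $4F^*+8F^*$. Hence $\Delta^2\le24F^*$.

\emph{A bound for each task.} Since $(\vI-\Pi)\xi_i^*=u$,
\begin{equation}\label{eq:tilt}
\begin{aligned}
\Big(\sum_a\sigma_a^2|(\vI-\Pi)v_a|^2\Big)^{1/2}
&=\Big(\sum_i|(\vI-\Pi)\bar\theta_i|^2\Big)^{1/2}\\
&\le\Delta+\sqrt\kappa\Delta+\sqrt I\,h\le4\sqrt\kappa\Delta.
\end{aligned}
\end{equation}
By Cauchy--Schwarz, $|(\vI-\Pi)\bar\theta_i|\le4\sqrt\kappa\Delta|c_i|$, and so
\[
\operatorname{dist}(\theta_i,V^*)\le|\theta_i-\bar\theta_i|+4\sqrt\kappa\Delta|c_i|+h\le5\sqrt\kappa\Delta\sqrt{\omega_i}.
\]
The point $\xi_i^*$ minimizes $F_i$ on $V^*$, so $|\xi_i^*-\theta_i|\le\sqrt\kappa\operatorname{dist}(\theta_i,V^*)$. Therefore $x_i:=\xi_i^*-u\in D$ satisfies
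\begin{equation}\label{eq:row}
|x_i-\bar\theta_i|\le8\kappa\Delta\sqrt{\omega_i}.
\end{equation}

\emph{A basis.} Let $r$ be the number of $\sigma_a$ that exceed $8\sqrt\kappa\Delta$, and put $u_a=\Pi v_a$ for $1\le a\le r$. By \eqref{eq:tilt}, their Gram matrix lies between $\frac34\vI$ and $\vI$. Add an orthonormal basis of their orthogonal complement in $D$, and zero vectors if necessary, to obtain $u_1,\dots,u_L$. Then $|\sum_a\zeta_au_a|\le|\zeta|$, and every $x\in D$ has such a representation with $|\zeta|\le2|x|$. Now
\[
x_i=\Pi x_i=\sum_{a\le r}\bar w_{ia}u_a+\Pi\Big(\sum_{a>r}\sigma_ac_{ia}v_a+x_i-\bar\theta_i\Big).
\]
By \eqref{eq:row}, the last term has norm at most $16\kappa\Delta\sqrt{\omega_i}$. With $u_0=u/h$, we obtain
\[
\xi_i^*=(h,\bar w_i+\zeta_i)U,\qquad|\zeta_i|\le32\kappa\Delta\sqrt{\omega_i},\qquad\|U\|^2\le L+1.
\]

\emph{Rounding.} Define $W$ by rounding each entry of $\zeta_i$ toward zero to a multiple of $\gamma\Delta\sqrt{\omega_i}$. Then $\|WU-\xi^*\|\le\gamma\Delta\sqrt{L(L+2)}\le\gamma\Delta(L+1)$. Put $\nu=\sqrt{12\kappa}\,\gamma(L+1)\le\eps/12$. By \eqref{eq:basic} and $\Delta^2\le24F^*$,
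\[
G(U)\le\big((1+\nu)^2+\nu^2\big)F^*\le(1+\eps/3)F^*.
\]

\emph{Leverage.} Write $W=W_1+W_2$, where $W_1$ has rows $(0,\bar w_i)$. Row $i$ of $W_2$ has norm at most $33\kappa\Delta\sqrt{\omega_i}$. We have $\|WM^{-1/2}\|_{\rm op}\le1$ and $\|M^{-1/2}\|_{\rm op}\le1/(\gamma\Delta)$, so
\[
\|W_1M^{-1/2}\|_{\rm op}\le1+33\kappa\sqrt{L+2}/\gamma.
\]
The columns of $W_1M^{-1/2}$ lie in the span of the orthonormal columns of $(c_{ia})$. Its $i$th row therefore has norm at most $|c_i|$ times this bound. Adding the contribution of $W_2$ gives $\sqrt{\tau_i}\le67\kappa\sqrt{(L+2)\omega_i}/\gamma$. Since $\omega_i\le(L+2)\pi_i$, we get $\tau_i\le\rho\pi_i$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Let $U^\circ$ minimize $G$ and let $\hat U$ minimize $\hat G$. Put
\[
\hat M=\frac1m\sum_t\frac{w_{i_t}\T w_{i_t}}{\pi_{i_t}}+\gamma^2\Delta^2\vI,\qquad N=\|M^{-1/2}\nabla\hat G(U^\circ)\|.
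\]
We have $\Ex\hat M=M$, $\Ex\nabla\hat G(U^\circ)=0$ and $\sum_i\tau_i\le L+1$. Bounding variances by second moments gives
\begin{align*}
\Ex\|M^{-1/2}(\hat M-M)M^{-1/2}\|^2&\le\frac1m\sum_i\frac{\tau_i^2}{\pi_i}\le\frac{\rho(L+1)}m,\\
\Ex N^2&\le\frac1m\sum_i\frac{\tau_i}{\pi_i}|\nabla F_i(w_iU^\circ)|^2\le\frac{2\kappa\rho}{m}G(U^\circ).
\end{align*}
By Markov's inequality, outside an event of probability at most $\frac1{32}+\frac18+\frac1{16}<\frac14$,
\[
\hat M\succeq M/2,\qquad N^2\le16\kappa\rho\,G(U^\circ)/m,\qquad\hat G(U^\circ)\le16\,G(U^\circ).
\]
The function $\hat G$ is $1$-strongly convex in the norm $\|\hat M^{1/2}\cdot\|$, so $\|M^{1/2}(\hat U-U^\circ)\|\le2N$. The function $G$ is $\kappa$-smooth in the norm $\|M^{1/2}\cdot\|$, so
\[
G(\hat U)\le G(U^\circ)+2\kappa N^2\le(1+\eps/4)G(U^\circ)\le(1+2\eps/3)F^*.
\]
Finally, suppose $\hat G(U)\le(1+\eta)\hat G(\hat U)$. Then $\hat G(U)-\hat G(\hat U)\le32\eta F^*$, and strong convexity gives $\|W(U-\hat U)\|^2\le128\eta F^*$. By \eqref{eq:basic},
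\[
F(WU)\le\big(\sqrt{1+2\eps/3}+8\sqrt{\kappa\eta}\big)^2F^*\le(1+3\eps/4)F^*.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:B}}

(a) The inequality $\varphi(1+t)\ge t^2/(2+2|t|)$ gives $|t|\le2\varphi(1+t)+\sqrt{2\varphi(1+t)}$. Take the Euclidean norm over the eigenvalues, whose values of $\varphi$ sum to $2x$.

(b) Expanding the definition gives
\[
B(A,T)=x+y+\tfrac12\big\langle T'^{-1/2}AT'^{-1/2}-\vI,\ T'^{1/2}T^{-1}T'^{1/2}-\vI\big\rangle.
\]
By (a), the last term is at most $\frac12(1+5x)(1+5y)$. If $x,y\le1$, it is at most $18\sqrt{xy}\le9(x+y)$. Both claims follow.

(c) The trace of $T^{-1}A$ is unchanged, and $\det A$ does not decrease, by Fischer's inequality.

(d) Let $\Phi$ have rows $\phi(x)\T$ for $x\in X_i$, and put $e=y_i-\mu_0(X_i)$. The posterior has precision $P=\vI+\beta\Phi\T\Phi$ and mean $\mu=\beta P^{-1}\Phi\T e$. Thus $\tr(P-\vI)=\beta\tr k(X_i,X_i)$ and $|\mu|^2\le\mu\T P\mu\le\beta|e|^2$. Since $0\le\log\det P\le\tr(P-\vI)$,
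\begin{align*}
2\KL{p_0}{p_i}&=\tr(P-\vI)+\mu\T P\mu-\log\det P\le s,\\
2\KL{p_i}{p_0}&=\tr(P^{-1}-\vI)+|\mu|^2+\log\det P\le s.
\end{align*}
These are the two bounds on $B$. The inequality $\varphi(\lambda)\ge\lambda/2-1$ then bounds the eigenvalues of $T_i$ and $T_i^{-1}$ by $2(s+1)\le4s$. \qed

\subsection{Proof of Lemma~\ref{lem:surrogate}}

(S1) We have $(6R)^{-2}\le\tilde\varphi''\le\Lambda$. The trace of a convex function of a symmetric matrix is convex. Apply this to $\tilde\varphi(\lambda)-\lambda^2/(72R^2)$ and to $\Lambda\lambda^2/2-\tilde\varphi(\lambda)$, and use Lemma~\ref{lem:B}(d). It follows that $\tilde B(\cdot,T_i)$ is strongly convex with constant $\alpha=\frac12(24Rs)^{-2}$ and smooth with constant $8\Lambda s^2$. Restriction to an affine subspace and minimization over the corner preserve both constants. The function is nonnegative and vanishes at $T_i$. The eigenvalues of $T_i^{-1}$ lie in $[a,6R]$, so $\tilde F_i(0)\le B(\vI,T_i)\le s/2$.

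(S2) Take any feasible configuration of matrices $A_i$ for \eqref{eq:F} with total cost at most $Is$. Such configurations approach $E^*$, since $E^*\le Is/2$. Some task has cost at most $s$. By \eqref{eq:R}, we can give its matrix to every task whose cost exceeds $R$, and thereby assume that all costs are at most $R$.

If some task $j$ now has cost at most $1$, put $A_0=A_j$. Otherwise put $A_0=\vI$. Since $\varphi(\lambda)\le2$ implies $\lambda\ge e^{-3}$, in both cases
\[
B(A_0,T_i)\le R,\qquad A_0\succeq T_i/(400s^2)\qquad\text{for all }i.
\]
For every task of cost greater than $1$, replace $A_i$ by $(1-\eps/R)A_i+(\eps/R)A_0$. In the first case, the new points lie in the same affine subspace. In the second case, all points undergo the same affine map. The configuration therefore remains feasible.

By convexity, each changed cost stays at most $R$ and increases by at most $\eps$, hence by a factor of at most $1+\eps$. All eigenvalues of $T_i^{-1}A_i$ are now at least $a$, and they are at most $2+5R\le6R$ by Lemma~\ref{lem:B}(a). Thus $\tilde B=B$ on this configuration, which proves (S2).

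(S3) We have $\tilde\varphi\ge\varphi$ on $[a/2,\infty)$, because $\Lambda\ge\varphi''$ there. On $(-\infty,a/2]$ we have $\tilde\varphi\ge\Lambda a^2/8=2R$. Consequently,
\[
\tilde B(A,T)<R\quad\Longrightarrow\quad B(A,T)\le\tilde B(A,T).
\]
This proves the claim if $\min_V\tilde F_i<R$. Otherwise, apply the implication at the point where $\tilde F_j\le s$. By \eqref{eq:R}, that point has $F_i\le R\le\min_V\tilde F_i$. \qed

\subsection{Proof of Lemma~\ref{lem:completion}}

Given a satisfying assignment, give the rows $\mathsf a,\mathsf b,v,v',\mathsf c$ the vectors
\[
(1,0),\quad(0,1),\quad(u_v,1),\quad(u_v,u_v),\quad(u_{v_1},u_{v_2}).
\]
Give the columns the vectors in the table. In column~9, use $(u_{v_1},0)$ if $u_{v_1}\ne u_{v_3}$, and $(0,u_{v_2})$ otherwise. The inner products form the required completion.

Conversely, let $D$ be a matrix as in the statement, and put $\nu=c_0\Gamma^{-4}$. Its block on rows $\mathsf a,\mathsf b$ and columns $1,2$ is $\vI+O(\nu)$. Hence $D_{ij}=\langle x_i,y_j\rangle$, where $y_j=(D_{\mathsf aj},D_{\mathsf bj})$ and $|x_i|,|y_j|=O(\Gamma)$. Let $u_v$ be the first coordinate of $x_v$.

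Columns~3 and~4 give $x_{v,2}=1+O(\nu\Gamma)$ and $x_{v',1}=x_{v',2}+O(\nu\Gamma)$. Column~5 gives a number $t$ with
\[
tu_v=1+O(\nu\Gamma),\qquad tx_{v',1}=1+O(\nu\Gamma).
\]
Multiply these by $x_{v',1}$ and $u_v$, respectively, and subtract. This yields $x_{v'}=(u_v,u_v)+O(\nu\Gamma^2)$.

The first two entries of column~6 show that its vector is $(1,-1-u_v)+O(\nu\Gamma^2)$. Its third entry then gives $u_v^2=1+O(\nu\Gamma^3)$. Thus $u_v$ is within $O(\nu\Gamma^3)$ of a sign.

The argument for column~5, applied to columns~7 and~8, gives $x_{\mathsf c}=(u_{v_1},u_{v_2})+O(\nu\Gamma^2)$. If the three signs of a triple agreed, we would have $|x_{\mathsf c}-x_{v_3'}|=O(\nu\Gamma^3)$. The two specified entries of column~9 would then differ by $O(\nu\Gamma^4)=O(c_0)$. They differ by at least $2-2\nu$, which is a contradiction for small $c_0$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

In the satisfiable case, let $D$ be the completion from Lemma~\ref{lem:completion}, with zeros in the frame columns. Put
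\[
\hat P_{(i,\sigma),(j,\sigma')}=Hb_j(i)+4+\sigma\sigma'D_{ij}>0.
\]
The first two terms form a vector polynomial in $i$ of degree at most $L-2$, and the last term has rank $2$. Hence $\hat P$ is feasible. It equals $P$ at the specified entries, and $|\hat P/P-1|\le3/H$ elsewhere. Since $\varphi(1+t)\le t^2$ for $|t|\le1/2$, its cost is at most $18pq/H^2$.

Conversely, let $\hat P$ be feasible with cost at most $g^2/H^2$. By Lemma~\ref{lem:B}(a), $|\hat P/P-1|\le6g/H$ in every entry. Thus $|\hat P-P|\le\Gamma_0:=12gp^L$ everywhere, and $|\hat P-P|\le30g/H$ at the specified entries.

Replace each pair of rows $(i,\pm1)$ by its half-sum and half-difference, and do the same for the columns. This transforms $\hat P$ into
\[
\begin{pmatrix}(Hb_j(i)+4)_{ij}+N_1&N_2\\N_3&Y+N_4\end{pmatrix},
\]
which has rank at most $L+1=r+2$. The entries of $N_1,\dots,N_4$ are bounded by $\Gamma_0$, and those of $N_4$ at specified positions are bounded by $30g/H$.

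In the upper-left block, select rows $1,\dots,r$ and the frame columns. The resulting matrix $Z$ is $H$ times a fixed invertible Vandermonde matrix, plus $O(\Gamma_0)$. For large $C$, it is invertible and $\|Z^{-1}\|=O(1/H)$. Let $N_2'$ and $N_3'$ be the corresponding rows of $N_2$ and columns of $N_3$. The Schur complement
\[
D=Y+N_4-N_3'Z^{-1}N_2'
\]
has rank at most $2$. Its entries are $O(\Gamma_0)$, and it matches the specified values within $O(\Gamma_0^2/H)$. Since $\Gamma_0^6/H=12^6/C$, Lemma~\ref{lem:completion} applies when $C$ is large, and the instance is satisfiable. \qed

\end{document}
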